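\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asmn}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Backbone Method Is Near-Optimal on Every Design\\ Once Its Subproblem Sizes Vary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The backbone method solves sparse regression on random subsets of the features and keeps the union of the selected features. Its existing guarantee requires independent Gaussian features. We prove a guarantee for every dataset with normalized columns. Suppose that the subproblems use several sizes, ridge weights, and sparsity budgets. Then one round of constantly many subproblems, each holding an arbitrarily small fixed fraction of the features, yields a backbone of $O(k)$ features on which ridge regression is within $\varepsilon$ of the best $k$-sparse model of the full problem. The constants, although very large, do not depend on $k$, on the dimensions, or on the correlations in the data. For correlated Gaussian designs, the backbone contains all but an arbitrarily small fraction of the relevant features after $O(k\log p)$ samples. Varying the size is essential: with a single size, the method can need $e^{\Omega(k)}$ subproblems on a nearly orthogonal design. We also prove a lower bound for arbitrary subproblem solvers, which determines the logarithm of the required number of subproblems up to a square.
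\end{abstract}

\section{Introduction}

Regression problems often have more features than an exact sparse solver can handle. The \emph{backbone method} of \citet{BD} addresses this in two phases. It first fits sparse models on random subsets of the features and collects every selected feature in a backbone set. It then fits a final model on that set. The subproblems exchange no information, so the first phase is fully parallel.

The method relies on the premise that \emph{features needed by the full problem are selected in some subproblem}. \citet{BD} prove this for independent Gaussian features, where marginal correlations already reveal the relevant ones. Their experiments use strongly correlated features, and there the premise is far from clear. A feature may become useful only after many others have entered the model. A subset holding a fraction $\beta$ of the features contains a given set of $k$ features with probability $\beta^k$, so the direct argument calls for exponentially many subproblems.

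In this paper, we show that a number of subproblems \emph{independent of $k$} suffices for near-optimality on any design. Roughly speaking, the average subproblem solution is close to a polynomial in the inverse sampling rate. The solution of the full problem is then close to a signed combination of solutions obtained at small rates, and every such combination is supported on the backbone. The argument needs several sampling rates, and we show that the conclusion is false with only one.

\subsection{Advances in Screening and Random Subspace Methods}

\paragraph{Screening.} Sure independence screening \citep{FL} requires each relevant feature to be marginally correlated with the response. \citet{WL} and \citet{WDL} avoid this requirement under conditions on the covariance matrix, using a decorrelation step that involves all features.

\paragraph{Random Subspaces.} Random feature subsets \citep{Ho} have been used for variable selection by \citet{MT} and \citet{TF}. The guarantees in the latter work depend on drawing subsets that cover the signals which act jointly. \citet{LZ} analyze adaptive sampling under conditions on the correlations. Averages of least squares fits on random subsets are known to behave like ridge regression for isotropic Gaussian data \citep{LJB}, and under determinantal sampling, which depends on the entire design \citep{MDK}.

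\subsection{Advances in Distributed Subset Selection}

The closest worst-case results concern randomized composable core-sets. For monotone submodular objectives, the union of greedy solutions on the parts of a random partition retains a constant fraction of the optimum \citep{MZ,BENW}. \citet{Kh} extend this approach to sparse regression, with a factor that depends on the conditioning of the design. For column subset selection, \citet{Alt} obtain a one-round factor that decays with the condition number. They approach the optimum by returning the selected columns to the machines over many rounds. To our knowledge, no earlier result gives arbitrarily small error from one round of constantly many subproblems and $O(k)$ retained features, even for well-conditioned designs. Our theorem is similar in form to that of \citet{BDH} on stochastic matching, where a union of constantly many random solutions is near-optimal.

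\subsection{Outline \& Contributions}

We make the following contributions:
\begin{itemize}
\item[-] We prove that the backbone method with varying subproblem sizes is near-optimal on every dataset (Theorem~\ref{th:main}). No condition on eigenvalues, marginal correlations, or the response is needed. The subproblems may be solved exactly or by forward selection.
\item[-] We deduce approximate support recovery for correlated designs (Corollary~\ref{cor}), including the Toeplitz designs in the experiments of \citet{BD}.
\item[-] We prove that a single subproblem size fails, whatever ridge weights and $O(k)$ sparsity budgets are used (Theorem~\ref{th:fixed}).
\item[-] We bound the number of subproblems from below for every subproblem solver (Theorem~\ref{th:lower}).
\end{itemize}
Section~\ref{sec:method} describes the method. Section~\ref{sec:main} states the guarantees and Section~\ref{sec:limits} the limits. Section~\ref{sec:concl} concludes. The three theorems are proved in the appendices.

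\section{The Backbone Method with Varying Subproblem Sizes}\label{sec:method}

Let $X\in\R^{n\times p}$ have columns $x_1,\dots,x_p$, and let $y\in\R^n$. We write $\|\cdot\|$ for the Euclidean norm and set
\[
L_\lambda(w)=\|y-Xw\|^2+\lambda\|w\|^2,\qquad
V_\lambda(P,s)=\min\{L_\lambda(w):\ \supp w\subseteq P,\ \|w\|_0\le s\}.
\]
The target is the sparse ridge regression problem, with value $\OPT=V_{1/\gamma}([p],k)$. A set $P\subseteq[p]$ is \emph{drawn at rate $t$} if it contains each feature independently with probability $t$.

\subsection{The \texttt{fit\_subproblem} Function}

Given $P$, a ridge weight $\lambda\ge1$, and a budget $s$, this deterministic function returns an $s$-sparse vector $\tilde w$ supported on $P$. We require
\begin{equation}\label{eq:solver}
L_\lambda(\tilde w)\le\|y\|^2,\qquad
L_\lambda(\tilde w)\le V_\lambda(P,s')+e^{-s/(2s')}\|y\|^2\quad\text{for }1\le s'\le s.
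\end{equation}
Exact best subset selection satisfies \eqref{eq:solver}. If all $\|x_j\|\le1$, so do $s$ steps of forward selection with refitting, by a standard argument \citep{SSZ}. Indeed, let $w$ be the current fit, let $g=L_\lambda(w)-V_\lambda(P,s')$, and put $c_j=\ip{x_j}{y-Xw}-\lambda w_j$. The $c_j$ vanish on the selected features, so strong convexity gives $g\le s'\max_{j\in P}c_j^2/\lambda$. The next step therefore gains at least $\max_{j\in P}c_j^2/(1+\lambda)\ge g/(2s')$.

\subsection{The Algorithm and Its Hyperparameters}

Fix a maximum sampling rate $\beta\in(0,1/2]$, a ridge parameter $\gamma\ge1$, and an accuracy $\varepsilon\in(0,1)$. Put
\begin{equation}\label{eq:param}
m=\Big\lceil 4\cdot10^6\,\frac{\gamma}{\beta}\log^2\frac{10}{\varepsilon}\Big\rceil,\qquad
\Lambda=\frac{4\cdot10^6\,m}{\beta},\qquad
t_i=\frac{\beta}{1+i/m},\qquad
\Lambda_a=\Lambda\Big(1+\frac am\Big)^2,
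\end{equation}
for $0\le i\le m$ and $1\le a\le m$. We have not optimized the numerical constants. Algorithm~\ref{alg} also takes a number of repetitions $R$ and a number of budget doublings $J$.

\begin{algorithm}[h]
\caption{Backbone Method with Varying Subproblem Sizes}\label{alg}
\begin{algorithmic}
\REQUIRE Data $(X,y)$, sparsity $k$, hyperparameters $(\beta,\gamma,\varepsilon,R,J)$.
\STATE $\B\leftarrow\emptyset$
\FOR{$i\in\{0,\dots,m\}$, independently $R$ times each}
\STATE Draw $P$ at rate $t_i$.
\FOR{$a\in[m]$ and $s\in\{k,2k,4k,\dots,2^Jk\}$}
\STATE $\B\leftarrow\B\cup\supp\big(\texttt{fit\_subproblem}(X_P,\,y,\,\lambda=t_i\Lambda_a,\,s)\big)$
\ENDFOR
\ENDFOR
\RETURN the minimizer $w^{\B}$ of $L_{1/\gamma}$ among vectors supported on $\B$.
\end{algorithmic}
\end{algorithm}

The algorithm draws $M=(m+1)R$ feature subsets, all at rates in $[\beta/2,\beta]$. It is one iteration of the method of \citet{BD}, without screening. Their formulation already lets the ridge weight and the budget differ between subproblems. The new ingredient is that the sampling rate differs too.

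\section{The Backbone of Sparse Regression on Arbitrary Data}\label{sec:main}

\paragraph{Model and Assumptions.} The data are fixed, and our only assumption is a normalization.

\begin{asmn}\label{as}
Every column satisfies $\|x_j\|\le1$.
\end{asmn}

On this scale, the regularization analyzed by \citet{BD} corresponds to a constant $\gamma$.

\paragraph{Main Result.}

\begin{theo}\label{th:main}
Let $\beta\in(0,1/2]$, $\gamma\ge1$, and $\varepsilon,\delta\in(0,1)$. There are integers $R=e^{O(m)}\log(2/\delta)$ and $J=e^{O(m^2)}$, and a constant $C=C(\beta,\gamma,\varepsilon,\delta)$, with the following property. For all $n,p,k$, every $X$ satisfying Assumption~\ref{as}, and every $y$, Algorithm~\ref{alg} has $|\B|\le Ck$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
L_{1/\gamma}(w^{\B})\le\OPT+\varepsilon\|y\|^2 .
\end{equation}
The number of feature subsets is $M=\exp\big(O\big(\frac{\gamma}{\beta}\log^2\frac{10}{\varepsilon}\big)\big)\log\frac2\delta$.
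\end{theo}

The proof is in Appendix~\ref{app:main}. The benchmark in \eqref{eq:main} is the optimum over all $p$ features, although for large $k$ no subproblem is likely to see much more than a fraction $\beta$ of its support. The final model may use $Ck$ features. Such a relaxation of the budget is the usual form of guarantee for efficient sparse regression \citep{SSZ,LMW}. With forward selection and fixed hyperparameters, the whole algorithm runs in polynomial time.

\paragraph{Support Recovery.} When the true model is identifiable, the backbone contains almost all of it.

\begin{cor}\label{cor}
In the setting of Theorem~\ref{th:main}, let $y=Xw^\star+e$ with $\|w^\star\|_0\le k$. Suppose that every $u$ with $\|u\|_0\le(C+1)k$ satisfies $\|Xu\|^2\ge\mu\|u\|^2$ and $|\ip{e}{Xu}|\le\nu\|Xu\|$. Then, with probability at least $1-\delta$,
\[
\sum_{j\notin\B}(w_j^\star)^2\le\frac{2}{\mu}\Big(\frac{\|w^\star\|^2}{\gamma}+\varepsilon\|y\|^2+2\nu^2\Big).
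\]
\end{cor}

\begin{proof}
Put $u=w^\star-w^{\B}$. By \eqref{eq:main}, $\|e+Xu\|^2\le\|e\|^2+\|w^\star\|^2/\gamma+\varepsilon\|y\|^2$. The left side is at least $\|e\|^2+\frac12\|Xu\|^2-2\nu^2$. Finally, $u_j=w_j^\star$ for $j\notin\B$.
\end{proof}

For example, take rows distributed as $N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue bounded below. Let $w^\star$ have $k$ entries equal to $\pm1$, let the noise be independent Gaussian, and let the response have variance $O(k)$. Divide the data by $2\sqrt n$. If $n$ is a large enough multiple of $Ck\log p$, then with high probability Assumption~\ref{as} holds, $\|y\|^2=O(k)$, and $\mu$ is bounded below \citep[Theorem~1]{RWY}. A chi-squared bound and a union bound over supports give $\nu^2=O(k\cdot Ck\log p/n)$. The fraction of relevant features missed is therefore
\[
O\big(1/\gamma+\varepsilon+Ck\log p/n\big),
\]
which can be made arbitrarily small with $n=O(k\log p)$. This covers $\Sigma_{ij}=0.9^{|i-j|}$, for every placement and sign pattern of the relevant features.

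\section{Limits of Backbone Methods}\label{sec:limits}

\paragraph{A Single Subproblem Size Fails.}

\begin{theo}\label{th:fixed}
For all $\beta\in(0,1/2]$ and $\gamma\ge1$ there is $\varepsilon_0>0$ such that, for every $C\ge1$, the following holds with some $c>0$. For all large $k$ divisible by $4$, there are data with unit-norm columns and with the spectrum of $X^\top X$ in $[4/5,6/5]$, and a set $Z$ of $k/4$ features, such that:
\begin{itemize}
\item[(a)] Every $w$ that vanishes on $Z$ has $L_{1/\gamma}(w)\ge\OPT+\varepsilon_0\|y\|^2$.
\item[(b)] Let $P$ be drawn at rate $\beta$, or uniformly among sets of size $\lceil\beta p\rceil$. With probability at least $1-e^{-ck}$, for all $\lambda\ge0$ and $s\le Ck$, every vector attaining $V_\lambda(P,s)$ vanishes on $Z$.
\end{itemize}
\end{theo}

Thus, with one size and exact solvers, $e^{\Omega(k)}$ subproblems can be necessary. Adding \emph{smaller} subproblems reduces this number to a constant. Later iterations of the hierarchical algorithm of \citet{BD} cannot repair the failure, since they only discard features.

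\paragraph{The Number of Subproblems.} The exponential dependence of $M$ on the hyperparameters cannot be removed by a better solver.

\begin{theo}\label{th:lower}
Let $\beta\in(0,1/2]$, $\gamma\ge1$, and $0<\varepsilon\le(\beta/\gamma)^4$. Suppose that
$\ell=\lfloor\frac18\sqrt{\gamma/\beta}\,\log(1/\varepsilon)\rfloor-2$
is positive, and put $k=\lfloor1/\beta\rfloor(\ell+1)$. For every $s$ there is a distribution on datasets with unit-norm columns with the following property. Draw $M\le\frac14(4/3)^\ell$ subsets $P$ at rates at most $\beta$, and select at most $s$ features from each by any rule that sees only $(P,X_P,y)$. Then \eqref{eq:main} fails for the union of the selected features with probability at least $1/2$.
\end{theo}

Put $A=\sqrt{\gamma/\beta}\,\log(1/\varepsilon)$. For small $\varepsilon$ and fixed $\delta<1/2$, Theorems~\ref{th:main} and~\ref{th:lower} place the least possible $\log M$ between $\Omega(A)$ and $O(A^2)$.

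\section{Concluding Remarks}\label{sec:concl}

For sparse ridge regression, one round of independent subproblems produces a near-optimal backbone of linear size on any data. The recommendation that follows is simple: vary the size of the subproblems along with their ridge weights and budgets.

The result has clear limits. Our bound on $C$ is doubly exponential in $m^2$, so \eqref{eq:param} is not a practical tuning rule, and we do not know how small $C$ can be. The theorem treats $\beta$ as a constant, and Theorem~\ref{th:lower} shows that small $\beta$ is costly on worst-case designs. The proof uses the squared loss, and leaves logistic regression and decision trees open.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Notation \& High-Level Approach}

We may assume $\|y\|=1$. Let $w^\star$ attain $\OPT$. Let $\Theta$ be the set of the $m(m+1)$ pairs $\theta=(i,a)$. When $\theta$ is fixed, we write $t=t_i$ and $\lambda=t\Lambda_a$, and $\E$ refers to a set $P$ drawn at rate $t$. By \eqref{eq:param},
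\begin{equation}\label{eq:ranges}
m\ge4\cdot10^6/\beta,\qquad \Lambda\le m^2,\qquad \Lambda\le\Lambda_a\le4\Lambda,\qquad 10^6(m+1)\le\lambda\le2\Lambda .
\end{equation}
We set
\[
\kappa=10^{-7m},\qquad \eta=\kappa^{6(m+1)},\qquad K=6\sqrt\Lambda/\eta^2,
\]
\[
J=\big\lceil\log_2\big(8\Lambda K^{2|\Theta|/\eta}/\eta^3\big)\big\rceil,\qquad
R=\Big\lceil500^{2m}\Big(1+\sqrt{2\log(|\Theta|/\delta)}\Big)^2\Big\rceil .
\]
These have the stated orders, and $|\B|\le Ck$ with $C=Mm2^{J+1}$.

Let $\xi_j$ be the indicator of $j\in P$, let $\sigma=\sqrt{t(1-t)}$, and put $\phi_j=(\xi_j-t)/\sigma$. The products $\phi_S=\prod_{j\in S}\phi_j$ form an orthonormal basis for functions of $P$. For a scalar or vector function $F$ of $P$, write $\widehat F_S=\E[F\phi_S]$, always in the basis of the rate that belongs to $F$. We call $|S|$ the degree.

The proof has four steps. We first find a budget at which the solver agrees with an elastic net whose $\ell_1$ penalty is negligible. Next, we show that the contribution of rarely used features to one fit is almost orthogonal to the residuals at all rates. This lets us describe all rates by one linear system, whose solution is close to a polynomial in $1/t$. Finally, we extrapolate to $t=1$, and then to the ridge weight $1/\gamma$.

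The first step is an energy increment argument, as in regularity lemmas. Analytic dependence on a Bernoulli parameter is known for uniformly elliptic equations in homogenization \citep{DG}. Extrapolation in the ridge weight is studied by \citet{Ba}.

\subsection{Proof}

\paragraph{Step 1: Choice of the Budget.} For $\tau>0$, let $w=w^\theta(P)$ minimize $F_\tau=L_\lambda+2\tau\|\cdot\|_1$ among vectors supported on $P$, and put $r=y-Xw$. Comparison with the zero vector gives
\begin{equation}\label{eq:basic}
\|r\|^2+\lambda\|w\|^2+2\tau\|w\|_1\le1 .
\end{equation}

\begin{lem}\label{lem:plateau}
There are deterministic $\tau\le\sqrt{\eta/k}$ and $s\in\{k,2k,\dots,2^Jk\}$ such that $\tau\sum_\theta\E\|w^\theta\|_1\le\eta$ and, for every $\theta$, the solver's output $\tilde w$ at budget $s$ satisfies
\[
\E\big[\|X(\tilde w-w)\|^2+\|\tilde w-w\|^2\big]\le10\eta .
\]
\end{lem}

\begin{proof}
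The function $W(\tau)=\sum_\theta\E\min F_\tau$ is nondecreasing, with values in $[0,|\Theta|]$. Hence some $\tau=\sqrt{\eta/k}\,K^{-l}$ with $0\le l\le|\Theta|/\eta$ satisfies $W(\tau)-W(\tau')\le\eta$, where $\tau'=\tau/K$. For each $\theta$ and $P$,
\[
d:=\min F_\tau-\min F_{\tau'}=\big[F_{\tau'}(w)-\min F_{\tau'}\big]+2(\tau-\tau')\|w\|_1 .
\]
Both terms are nonnegative and $\sum_\theta\E d\le\eta$. Since $K\ge2$, the first claim follows.

Put $s'=\lceil\Lambda/(\eta\tau^2)\rceil$. Following Maurey \citep{Pi}, average $s'$ independent vectors, each with a single nonzero entry $\|w\|_1\operatorname{sign}(w_j)$ in a position $j$ chosen with probability $|w_j|/\|w\|_1$. The average has mean $w$. Bounding its variance and using $\|w\|_1\le1/(2\tau)$ gives
\[
V_\lambda(P,s')\le L_\lambda(w)+(1+\lambda)\|w\|_1^2/s'\le L_\lambda(w)+\eta .
\]
(This is trivial if $w=0$.) Let $s$ be the least number in $\{k,2k,4k,\dots\}$ with $s\ge2s'/\eta$. Then $s\le8\Lambda/(\eta\tau)^2\le2^Jk$. By \eqref{eq:solver}, $L_\lambda(\tilde w)\le L_\lambda(w)+2\eta$ and $\|\tilde w\|\le1$. Thus $2\tau'\|\tilde w\|_1\le2\tau'\sqrt s\le\eta$.

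It follows that $w$ and $\tilde w$ are within $d$ and $d+3\eta$ of the minimum of $F_{\tau'}$. A feasible displacement $u$ from the minimizer raises $F_{\tau'}$ by at least $\|Xu\|^2+\|u\|^2$. The quantity inside the expectation is therefore at most $2(2d+3\eta)$.
\end{proof}

\paragraph{Step 2: Rarely Used Features.} Fix this $\tau$ and $s$, and define the deterministic set
\[
H=\supp w^\star\cup\{j:\ \E|w_j^\theta|>\tau\text{ for some }\theta\}.
\]
By Lemma~\ref{lem:plateau}, for every $\theta$,
\begin{equation}\label{eq:H}
\tau^2|H|\le2\eta,\qquad \sum_{j\notin H}(\E|w_j|)^2\le\tau\,\E\|w\|_1\le\eta .
\end{equation}
The optimality conditions of the elastic net read
\begin{equation}\label{eq:kkt}
\xi_j\ip{x_j}{r}=\lambda w_j+f_j,\qquad |f_j|\le\tau .
\end{equation}

We also need to control $\ip{x_j}{r}$ for $j\notin P$. The residual is a nonexpansive function of the response. Indeed, for responses $y,y'$, monotonicity of the subdifferential of the penalty gives $\ip{r-r'}{X(w-w')}\ge0$, so $\|r-r'\|\le\|y-y'\|$. Now $r(P\cup\{j\})$ is the residual on $P$ for the response $y-w_j(P\cup\{j\})x_j$. Together with \eqref{eq:kkt}, this gives, for all $j$ and $P$,
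\[
|\ip{x_j}{r(P)}|\le\tau+(1+\lambda)\,|w_j(P\cup\{j\})| .
\]
Since $\E\,w_j(P\cup\{j\})^2=\E w_j^2/t$ and $\|w\|^2\le1/\lambda$, we can write
\begin{equation}\label{eq:split}
\ip{x_j}{r}=g_j+h_j,\qquad |g_j|\le\tau,\qquad \sum_{j=1}^p\E h_j^2\le\frac{(1+\lambda)^2}{t\lambda}\le4\Lambda_a .
\end{equation}
In particular, by \eqref{eq:H},
\begin{equation}\label{eq:energy}
\E\|X_H^\top r\|^2\le9\Lambda_a .
\end{equation}

Let $v^\theta=\sum_{j\notin H}w_j^\theta x_j$. This vector need not be small, because the eigenvalues of $X^\top X$ are unrestricted. The next lemma replaces an eigenvalue bound.

\begin{lem}\label{lem:orth}
For $\theta,\theta'\in\Theta$, put $\Gamma_l=\sum_{|S|=l}\ip{\widehat v^{\,\theta}_S}{\widehat r^{\,\theta'}_S}$. Then $|\Gamma_l|\le\Delta:=12\cdot4^m\sqrt\Lambda\,\kappa$ for $0\le l\le m$.
\end{lem}

\begin{proof}
Primes mark objects that belong to $\theta'$. Since $v=(y-r)-X_Hw_H$, the Cauchy--Schwarz inequality, Parseval's identity, \eqref{eq:basic}, and \eqref{eq:energy} give
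\[
\sum_{l\ge0}|\Gamma_l|\le2+6\sqrt\Lambda\le7\sqrt\Lambda .
\]
Let $0\le\rho\le\kappa$, and note that $\kappa\le\beta/4$. By \eqref{eq:split},
\begin{equation}\label{eq:Gamma}
\sum_l\Gamma_l\rho^l=\sum_{j\notin H}\sum_S\rho^{|S|}\,\widehat w_{j,S}\,\widehat g'_{j,S}+\sum_{j\notin H}\sum_S\rho^{|S|}\,\widehat w_{j,S}\,\widehat h'_{j,S}.
\end{equation}
We have $|\phi_j|,|\phi'_j|\le\sqrt{2/\beta}$, so $\prod_j(1+\rho\,\phi_j(P)\phi_j'(P'))$ is nonnegative. It is thus the density, relative to independent sampling, of a coupling of $P$ and $P'$. Under this coupling, the first term in \eqref{eq:Gamma} equals $\sum_{j\notin H}\E[w_j(P)g_j'(P')]$. Its absolute value is at most $\tau\E\|w\|_1\le\eta$.

For the second term we use the general hypercontractivity theorem \citep[Chapter~10]{OD}. For $t\le1/2$, $0\le\rho\le t^{1/6}/\sqrt2$, and any real function $F$ of $P$, it gives
\[
\sum_S\rho^{2|S|}\widehat F_S^2\le\big(\E|F|^{3/2}\big)^{4/3}.
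\]
The right side is at most $(\E|F|)^{2/3}(\E F^2)^{2/3}$. By H\"older's inequality, \eqref{eq:basic}, and \eqref{eq:H},
\[
\sum_{j\notin H}\sum_S\rho^{2|S|}\widehat w_{j,S}^2\le\Big(\sum_{j\notin H}(\E|w_j|)^2\Big)^{1/3}\big(\E\|w\|^2\big)^{2/3}\le\eta^{1/3}.
\]
By \eqref{eq:split}, the second term is therefore at most $4\sqrt\Lambda\,\eta^{1/6}$ in absolute value. Hence $|\sum_l\Gamma_l\rho^l|\le5\sqrt\Lambda\,\kappa^{m+1}$ on $[0,\kappa]$.

For $l\le m$, the polynomial $\sum_{l'\le l}\Gamma_{l'}\rho^{l'}$ is then bounded by $12\sqrt\Lambda\,\kappa^{l+1}$ on $[0,\kappa]$. By the extremal property of Chebyshev polynomials, its coefficient $\Gamma_l$ is at most $(4/\kappa)^l$ times this bound in absolute value.
\end{proof}

\paragraph{Step 3: One Linear System for All Rates.} Let $\mathcal F$ be the Euclidean space of arrays $u=(u_S)_{|S|\le m}$ with $u_S\in\R^n$. Matrices act on arrays entrywise, and we identify $\R^n$ with the arrays of degree zero. Let $v^{\theta,l}\in\mathcal F$ be the part of $\widehat v^{\,\theta}$ of degree $l$. Define
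\[
N=\frac1\Delta\sum_{\theta\in\Theta}\sum_{l=0}^m v^{\theta,l}(v^{\theta,l})^\top,\qquad
D_a=I+\Lambda_a^{-1}X_HX_H^\top+N .
\]
Both operators preserve degrees, and the same $D_a$ serves all the rates $t_i$. Let $A\succeq I$ be the restriction of $I+N$ to degree zero. For $\alpha\in\R^H$, which we extend by zeros to $\R^p$, define the auxiliary objective and the affine map
\[
L^\circ_\lambda(\alpha)=(y-X_H\alpha)^\top A^{-1}(y-X_H\alpha)+\lambda\|\alpha\|^2,\qquad
z(\alpha)=\big(A^{-1}(y-X_H\alpha),\,\alpha\big).
\]
Let $\alpha(\lambda)$ be the minimizer of $L^\circ_\lambda$.

\begin{lem}\label{lem:poly}
For each $a$ there is a polynomial $\pi_a$ of degree at most $m$, with values in $\R^n\times\R^p$, such that $\pi_a(1)=z(\alpha(\Lambda_a))$ and, for every $\theta=(i,a)$,
\[
\big\|(\E r^\theta,\E w^\theta)-\pi_a(1/t_i)\big\|\le15\cdot500^{-m}.
\]
\end{lem}

\begin{proof}
Fix $\theta$ and write $D=D_a$. Put $\|u\|_D^2=\ip{u}{Du}$, with dual norm $\|\cdot\|_{D^{-1}}$. For arrays of any degree, put $\|u\|_*^2=\|u\|^2+\Lambda_a^{-1}\|X_H^\top u\|^2$. Then $\|u\|_*\le\|u\|_D$ on $\mathcal F$, and $\|\widehat r\|_*^2\le10$ by \eqref{eq:basic} and \eqref{eq:energy}.

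\emph{The fluctuation operator.} Substituting \eqref{eq:kkt} into $y=r+X_Hw_H+v$ and using $t/\lambda=1/\Lambda_a$ gives
\begin{equation}\label{eq:lin}
y=r+\Lambda_a^{-1}X_HX_H^\top r+Tr+v-\lambda^{-1}X_Hf_H,\qquad
T=\lambda^{-1}\sum_{j\in H}(\xi_j-t)x_jx_j^\top .
\end{equation}
For $S\not\ni j$, multiplication by $\xi_j-t$ acts on the pair of coefficients $(u_S,u_{S\cup\{j\}})$ by the matrix
$\left(\begin{smallmatrix}0&\sigma\\ \sigma&1-2t\end{smallmatrix}\right)$.
So $T$ changes degrees by at most one. An array of degree at most $m+1$ satisfies $\sum_S\sum_{j\in S}\ip{x_j}{u_S}^2\le(m+1)\|u\|^2$. For two such arrays, the Cauchy--Schwarz inequality, $\sigma\le\sqrt t$, and \eqref{eq:ranges} give
\begin{align}
|\ip{u}{Tu'}|&\le\frac{\sigma\sqrt{m+1}}{\lambda}\big(\|X_H^\top u\|\|u'\|+\|u\|\|X_H^\top u'\|\big)+\frac{m+1}{\lambda}\|u\|\|u'\|\notag\\
&\le\Big(\sqrt{\frac{m+1}{\lambda}}+\frac{m+1}{\lambda}\Big)\|u\|_*\|u'\|_*\le\frac{\|u\|_*\|u'\|_*}{500}.\label{eq:T}
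\end{align}
Let $T_m$ be the compression of $T$ to $\mathcal F$. Then $D^{-1}T_m$ has norm at most $1/500$ with respect to $\|\cdot\|_D$.

\emph{The truncated equation.} Let $\bar r,\bar f$ be the parts of $\widehat r,\widehat f_H$ of degree at most $m$. The corresponding part of \eqref{eq:lin} is
\[
(D+T_m)\bar r=y+e_1+e_2,\qquad e_1=N\bar r-\sum_{l=0}^m v^{\theta,l}+\lambda^{-1}X_H\bar f .
\]
Here $-e_2$ is obtained by applying $T$ to the part of $\widehat r$ of degree $m+1$ and keeping degree $m$. By \eqref{eq:T}, $\|e_2\|_{D^{-1}}\le\sqrt{10}/500$. The terms of $e_1$ satisfy
\[
\|N\bar r\|_{D^{-1}}^2\le\ip{\bar r}{N\bar r}\le|\Theta|(m+1)\Delta,\qquad
\|v^{\theta,l}\|_{D^{-1}}^2\le\Delta,\qquad
\|X_H\bar f\|_{D^{-1}}^2\le2\eta\Lambda_a .
\]
The first bound uses $D\succeq N$ and Lemma~\ref{lem:orth}. The second uses $D\succeq v^{\theta,l}(v^{\theta,l})^\top/\Delta$. The third uses $D\succeq\Lambda_a^{-1}X_HX_H^\top$ and \eqref{eq:H}. Since $\sqrt\Delta\le\sqrt{12m}\cdot1500^{-m}$, it follows from \eqref{eq:ranges} that $\|e_1\|_{D^{-1}}\le1000^{-m}$.

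\emph{Reading off the means.} Define
\[
\mathcal Ou=\Big(u_\emptyset,\ \Lambda_a^{-1}\big(\ip{x_j}{u_\emptyset}+\tfrac{\sigma}{t}\ip{x_j}{u_{\{j\}}}\big)_{j\in H}\Big),
\]
with zeros outside $H$. This map reads only degrees zero and one, and $\|\mathcal Ou\|\le3\|u\|_D$. By \eqref{eq:kkt} and \eqref{eq:H}, $(\E r,\E w)$ is within $\sqrt{3\eta}$ of
\[
\mathcal O\bar r=\mathcal O\sum_{l\ge0}(-D^{-1}T_m)^lD^{-1}(y+e_1+e_2).
\]
The array $e_2$ has degree exactly $m$, so it contributes only through terms with $l\ge m-1$, for a total of at most $10\cdot500^{-m}$. The terms with $l\ge m$ applied to $y$ total at most $4\cdot500^{-m}$. The array $e_1$ contributes at most $4\cdot1000^{-m}$. Hence $(\E r,\E w)$ is within $15\cdot500^{-m}$ of
\begin{equation}\label{eq:pi}
\mathcal O\sum_{l=0}^{m-1}(-D^{-1}T_m)^lD^{-1}y .
\end{equation}

\emph{Dependence on the rate.} Put $\omega=1/t-1$, so that $\sigma/t=\sqrt\omega$ and $(1-2t)/t=\omega-1$. Change variables by $u_S=\omega^{|S|/2}\tilde u_S$. This leaves $D$ and $y$ unchanged. In the new variables, $(\xi_j-t)/t$ acts by
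$\left(\begin{smallmatrix}0&\omega\\ 1&\omega-1\end{smallmatrix}\right)$,
and the factor $\sigma/t$ in $\mathcal O$ becomes $\omega$. Thus $T_m$ and $\mathcal O$ are affine in $\omega$, and \eqref{eq:pi} is a polynomial $\pi_a(1/t)$ of degree at most $m$, whose coefficients do not depend on $i$.

At $\omega=0$, every array in the range of $T_m$ vanishes in degree zero, and $\mathcal O$ reads only degree zero. So only the term $l=0$ remains:
\[
\pi_a(1)=(u,\ \Lambda_a^{-1}X_H^\top u),\qquad\text{where } (A+\Lambda_a^{-1}X_HX_H^\top)u=y .
\]
With $\alpha=\Lambda_a^{-1}X_H^\top u$, this says that $u=A^{-1}(y-X_H\alpha)$ and that $\alpha$ solves the normal equations of $L^\circ_{\Lambda_a}$.
\end{proof}

\paragraph{Step 4: Extrapolation.} Let $b_0,\dots,b_m$ be the Lagrange coefficients that evaluate a polynomial of degree $m$ at $1$ from its values at the points $1/t_i$. After multiplication by $\beta$, the nodes are $1+i/m$ and the target is $\beta$. Hence
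\begin{equation}\label{eq:lagrange}
\sum_ib_i=1,\qquad \sum_i|b_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}\le(4e)^m\le11^m .
\end{equation}
To move the ridge weight, we use the Chebyshev--Markov rational functions \citep{BE}. Write $\lambda_0=1/\gamma\le1$.

\begin{lem}\label{lem:rat}
There are $c_1,\dots,c_m$ with $\sum_ac_a=1$ and $\sum_a|c_a|\le22^m$ such that
\[
q(x)=1-(x+\lambda_0)\sum_a\frac{c_a}{x+\Lambda_a}
\]
satisfies $|q(x)|\le\varepsilon/2$ for all $x\ge0$.
\end{lem}

\begin{proof}
Put $d_a=\sqrt{\Lambda_a}=\sqrt\Lambda\,(1+a/m)$. With $\zeta^2=-x$, define
\[
Q(x)=\frac12\prod_a\frac{d_a+\zeta}{d_a-\zeta}+\frac12\prod_a\frac{d_a-\zeta}{d_a+\zeta}
=\frac{\prod_a(d_a+\zeta)^2+\prod_a(d_a-\zeta)^2}{2\prod_a(x+\Lambda_a)} .
\]
This is a real rational function of $x$ with $Q(\infty)=(-1)^m$. For $x\ge0$, $\zeta$ is imaginary, so $|Q(x)|\le1$. For $\zeta=\sqrt{\lambda_0}$, we have $(d_a+\zeta)/(d_a-\zeta)\ge e^{2\zeta/d_a}\ge e^{\zeta/\sqrt\Lambda}$. By \eqref{eq:param},
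\[
Q(-\lambda_0)\ge\tfrac12\exp\big(m/\sqrt{\gamma\Lambda}\big)\ge5/\varepsilon .
\]
Put $q=(Q-Q(\infty))/(Q(-\lambda_0)-Q(\infty))$. Then $|q|\le\varepsilon/2$ on $[0,\infty)$, $q(-\lambda_0)=1$, and $q(\infty)=0$. The partial fraction expansion of $(1-q(x))/(x+\lambda_0)$ therefore has the stated form, with $\sum_ac_a=1$.

The residue of $Q$ at $-\Lambda_a$ is $2\Lambda_a\prod_{a'\ne a}(d_{a'}+d_a)/(d_{a'}-d_a)$. To obtain $c_a$, we divide it by $(\Lambda_a-\lambda_0)(Q(-\lambda_0)-Q(\infty))\ge2\Lambda_a$. Hence
\[
\sum_a|c_a|\le\sum_a\frac{(4m)^{m-1}}{(a-1)!\,(m-a)!}=\frac{(8m)^{m-1}}{(m-1)!}\le22^m.\qedhere
\]
\end{proof}

Put $G=X_H^\top A^{-1}X_H\succeq0$, so that $\alpha(\lambda)=(G+\lambda I)^{-1}X_H^\top A^{-1}y$. Then
\[
\bar\alpha:=\sum_ac_a\alpha(\Lambda_a)=(I-q(G))\,\alpha(\lambda_0).
\]
Since $\alpha(\lambda_0)^\top(G+\lambda_0I)\alpha(\lambda_0)\le L^\circ_{\lambda_0}(0)\le1$, we get
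\begin{equation}\label{eq:aux}
L^\circ_{\lambda_0}(\bar\alpha)\le\min L^\circ_{\lambda_0}+\varepsilon^2/4\le\OPT+\varepsilon^2/4 .
\end{equation}
The last inequality holds because $\supp w^\star\subseteq H$ and $A\succeq I$.

\paragraph{Final Result.} Let $\bar w^\theta$ be the average of the $R$ solver outputs for the parameters $\theta$ and the budget $s$. By \eqref{eq:solver}, each pair $(y-X\tilde w,\tilde w)$ lies in the unit ball. The average of $R$ independent such pairs has expected distance at most $R^{-1/2}$ from its mean. By the bounded differences inequality and the choice of $R$, with probability at least $1-\delta$ this distance is at most $500^{-m}$ for every $\theta$. On that event, Lemmas~\ref{lem:plateau} and~\ref{lem:poly} give
\[
\big\|(y-X\bar w^\theta,\bar w^\theta)-\pi_a(1/t_i)\big\|\le17\cdot500^{-m}\qquad\text{for all }\theta=(i,a).
\]
The vector $w^\dagger=\sum_{i,a}b_ic_a\bar w^{(i,a)}$ is supported on $\B$. Both families of coefficients sum to one and $z$ is affine, so
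\[
\big\|(y-Xw^\dagger,w^\dagger)-z(\bar\alpha)\big\|\le17\cdot(11\cdot22/500)^m\le\varepsilon/4 .
\]
Since $A^{-2}\preceq A^{-1}$ and $\lambda_0\le1$, the triangle inequality and \eqref{eq:aux} yield
\[
L_{\lambda_0}(w^\dagger)^{1/2}\le L^\circ_{\lambda_0}(\bar\alpha)^{1/2}+\varepsilon/4\le(\OPT+\varepsilon^2/4)^{1/2}+\varepsilon/4 .
\]
Squaring and using $\OPT\le1$ gives $L_{\lambda_0}(w^{\B})\le L_{\lambda_0}(w^\dagger)\le\OPT+\varepsilon$. \qed

\section{Proof of Theorem~\ref{th:fixed}}

\paragraph{Construction.} Let $h=k/4$, and suppose first that $h$ is even. Take disjoint groups $G_1,G_2,G_3,Z$ of $h$ features each, and a group $W$ of $h'=\lceil2C/\beta\rceil k$ features. Put $\vartheta=1/10$. Let $E$ be the symmetric matrix with zero diagonal whose nonzero entries are:
\begin{itemize}
\item[-] $\beta\vartheta$ on the pairs of a perfect matching of $G_1$;
\item[-] $\vartheta/h$ between distinct features of $G_3$;
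\item[-] $\vartheta/h$, $-(1-\beta)\vartheta/h$, and $-\beta\vartheta/h$ between $Z$ and $G_1$, $G_2$, and $G_3$, respectively.
\end{itemize}
If $h$ is odd, leave one feature of $G_1$ unmatched. This changes the proportions below by $O(1/h)$ and does not affect the argument.

Every absolute row sum of $E$ is at most $1/5$. Let $b$ equal $h^{-1/2}$ on $G=G_1\cup G_2\cup G_3$, zero on $Z$, and $\nu/\sqrt{h'}$ on $W$, where $\nu\in(0,1]$ is chosen below. Set $X=(I+E)^{1/2}$ and $y=X^{-1}b$. The columns have unit norm, the spectrum is as claimed, $X^\top y=b$, and $\|y\|^2\le5$.

Put $z=1+\lambda$. For a set $P$, let $p_0h$ count the features of $P\cap G_1$ with no partner in $P$, and let $p_1h$ count those with a partner in $P$. Let $p_2h=|P\cap G_2|$ and $p_3h=|P\cap G_3|$. The ridge fit $w^\circ$ on $P\cap G$ can be computed group by group. Its residual has inner product $-\vartheta\Psi/\sqrt h$ with every feature of $Z$, where
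\[
\Psi=\frac{p_0}{z}+\frac{p_1}{z+\beta\vartheta}-\frac{(1-\beta)p_2}{z}-\frac{\beta p_3}{z+(p_3-1/h)\vartheta}.
\]

\paragraph{Proof of (a).} Take $P=[p]$ and $z=1+1/\gamma\le2$. As $h\to\infty$, $\Psi$ tends to
\[
\Psi_0=\frac1{z+\beta\vartheta}-\frac{1-\beta}{z}-\frac{\beta}{z+\vartheta},
\]
which is negative by strict convexity of $x\mapsto1/(z+x)$. The features of $Z$ are orthonormal. Fitting them to the residual of $w^\circ$ lowers the objective by $\vartheta^2\Psi^2/z$ and gives a $k$-sparse vector. For large $h$, therefore, $\OPT\le L_{1/\gamma}(w^\circ)-\Psi_0^2/300$. The features of $W$ are orthogonal to all others, so every $w$ vanishing on $Z$ has $L_{1/\gamma}(w)\ge L_{1/\gamma}(w^\circ)-\nu^2$. Take $\nu^2=\Psi_0^2/600$ and $\varepsilon_0=\Psi_0^2/3000$.

\paragraph{Proof of (b).} Put $\delta_0=\frac\nu2\sqrt{h/h'}$, which does not depend on $h$, and take $h\ge1/\delta_0$. Consider the event that $|P\cap W|>Ck$ and that $p_0,p_1,p_2,p_3$ are within $\delta_0$ of $\beta(1-\beta),\beta^2,\beta,\beta$. By Hoeffding's inequality, it fails with probability $e^{-\Omega(k)}$ at rate $\beta$. The same holds for sets of size $\lceil\beta p\rceil$, which arise by conditioning on an event of probability $\Omega(p^{-1/2})$. At the central values the terms of $\Psi$ cancel, apart from the shift $1/h$. On this event, therefore, $|\Psi|\le4\delta_0$ for all $z\ge1$.

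Let $w$ attain $V_\lambda(P,s)$, with support $S$, and suppose that $j\in S\cap Z$. Then $(zI+E_{SS})w_S=b_S$. For $l\in P\setminus S$, put $c_l=b_l-(Ew)_l$. Setting $w_j$ to zero costs $zw_j^2$, and then optimizing coordinate $l$ gains $(c_l+E_{lj}w_j)^2/z$. Optimality gives
\begin{equation}\label{eq:swap}
|c_l|\le2z|w_j| .
\end{equation}
By diagonal dominance, the entries of $w$ outside $W$ are at most $5/(4\sqrt h)$ in absolute value. Hence $z|w_j|=|(Ew)_j|\le1/(4\sqrt h)$, whereas any $l\in(P\cap G)\setminus S$ would have $|c_l|\ge3/(4\sqrt h)$. By \eqref{eq:swap}, $P\cap G\subseteq S$.

On $S\setminus W$, the vector $w-w^\circ$ now solves the system with matrix $zI+E$ whose right side is zero on $G$ and $-\vartheta\Psi/\sqrt h$ on $Z$. Diagonal dominance gives $z|w_j|\le\frac54\vartheta|\Psi|/\sqrt h\le\delta_0/(2\sqrt h)$. Since $s\le Ck$, some $l\in P\cap W$ lies outside $S$. It has $c_l=\nu/\sqrt{h'}=2\delta_0/\sqrt h$, which contradicts \eqref{eq:swap}. \qed

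\section{Proof of Theorem~\ref{th:lower}}

\paragraph{Construction.} We hide the chain used in lower bounds for first-order methods \citep{Ne} among many copies of itself. Let $b=\lfloor1/\beta\rfloor$ and $N=\lceil4\ell s(4/3)^\ell\rceil$. Take coordinate vectors $e_{i,a}$ for $i\in[N]$ and $0\le a\le\ell+1$. For $1\le a\le\ell+1$, \emph{link} $(i,a)$ is the vector $(e_{i,a-1}-e_{i,a})/\sqrt2$. The design contains $b$ copies of every link, and $y=e_{1,0}$. The coordinates and the columns are labeled by independent uniform permutations.

\paragraph{The Last Link Is Needed.} The unconstrained ridge solution uses only the $k$ columns of chain $1$, so it attains $\OPT$. It divides the weight of each link equally among the copies. Put $\lambda'=1/(\gamma b)\in[\beta/\gamma,2\beta/\gamma]$, and define $\vartheta>0$ by $\cosh\vartheta=1+\lambda'$. The normal equations for the link weights are tridiagonal, with diagonal entries $\cosh\vartheta$ and off-diagonal entries $-1/2$. Their solution is
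\[
w_a=\sqrt2\,\frac{\sinh((\ell+2-a)\vartheta)}{\sinh((\ell+2)\vartheta)} .
\]
We have $\sinh^2\vartheta\ge2\lambda'$ and $\vartheta\le\sqrt{2\lambda'}\le2\sqrt{\beta/\gamma}$. By strong convexity, a vector that uses no copy of link $(1,\ell+1)$ has objective exceeding $\OPT$ by at least
\[
\lambda'w_{\ell+1}^2\ge16\lambda'^2e^{-2(\ell+2)\vartheta}\ge16\sqrt\varepsilon\cdot\sqrt\varepsilon>\varepsilon .
\]

\paragraph{The Last Link Is Missed.} Fix one subproblem. Each link is entirely absent from $P$ independently, with probability at least $(1-\beta)^{1/\beta}\ge1/4$. For $a\le\ell$, let $I_a$ be the set of chains whose link $a$ is absent. The probability that chain $1$ belongs to none of these sets is at most $(3/4)^\ell$.

Fix $a$ and condition on $I_a$, with $1\in I_a$. For $i\in I_a$, exchange between chains $1$ and $i$ the labels of the coordinates $a,\dots,\ell+1$, together with the labels and the membership in $P$ of the columns of links $a+1,\dots,\ell+1$. This preserves the conditional distribution and leaves $(P,X_P,y)$ unchanged. The last links of all chains in $I_a$ are therefore equally likely to be selected, and each is selected with probability at most $s/|I_a|$. Given $1\in I_a$, the variable $|I_a|-1$ dominates a binomial with parameters $N-1$ and $1/4$, so the conditional mean of $1/|I_a|$ is at most $4/N$.

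A union bound over $a$ and over the subproblems shows that link $(1,\ell+1)$ enters the backbone with probability at most $M\big((3/4)^\ell+4\ell s/N\big)\le1/2$. \qed

\end{document}
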